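# Lower Bounds on the Number of SVD Rounds for Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Musialski, Wonka, and Ye complete a tensor by minimizing a weighted sum of the trace norms of its unfoldings. Their FaLRTC algorithm has objective error $O(DG/K)$ after $K$ iterations, where $D$ bounds the initial distance to a solution and $G=\sum_i\alpha_i\sqrt{I_i}$. We determine how far this guarantee can be improved for tensors with at least three modes. We study two classes of methods that start from the zero-filled observations; both contain SiLRTC, FaLRTC, and HaLRTC. In the first class, a round may rewrite all currently nonzero entries and may solve the matrix completion problem of each unfolding exactly. One round then suffices for matrices. For cubical tensors with at least two positive weights, we prove that the worst-case error remains of order $DG/K$ until $K$ is proportional to the side length. We also show that recovering a tensor whose unfoldings have rank at most $r$ can require $r-1$ rounds. In the second class, spectral operations on the unfoldings are free and only applications of the mask are counted. Here the optimal guarantee over all tensor sizes is exactly $DG/(2K+1)$. Every lower bound is proved on an explicit completion problem whose unique solution is the underlying tensor.

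**Index Terms**—Tensor completion, trace norm, iteration complexity, lower bounds.

## 1 Introduction

Missing values in multiway data are often estimated by asking every unfolding of the data to have low rank. Liu *et al.* [1] turned this idea into the convex problem

$$\min_{\mathcal X}:\ f(\mathcal X):=\sum_{i=1}^n\alpha_i\|\mathcal X_{(i)}\|_*\qquad s.t.:\ \mathcal X_\Omega=\mathcal T_\Omega, \tag{1}$$

where $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_n}$ is observed on $\Omega$, $\alpha_i\ge0$, and $\sum_i\alpha_i=1$. They proposed three solvers, SiLRTC, FaLRTC, and HaLRTC, whose cost is dominated by SVDs of the unfoldings. Specialized to Eq. (1), their Theorem 1 bounds the error of FaLRTC by

$$f(\mathcal X^K)-f^*\le\frac{2DG}{K\sqrt c},\qquad G:=\sum_i\alpha_i\sqrt{I_i}. \tag{2}$$

Here $f^*$ is the optimal value, $D$ bounds the distance from the starting point to a solution, and $c\in(0,1)$ is a line search parameter.

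Can the SVDs be used more efficiently? Lower bounds for general convex optimization do not answer this, because they are free to design the objective. In Eq. (1) the objective is fixed, and only the data and the mask can be chosen. A related question comes from the observation in [1] that the shared entries of the unfoldings make tensors harder to handle than matrices. One would like to know whether this difficulty survives when the matrix subproblems can be solved for free.

We answer both questions for $n\ge3$, within two classes of methods defined in Section 3.

1. For *fill-in methods*, which may solve the matrix subproblems exactly, Eq. (2) is optimal on $I\times\cdots\times I$ tensors for $1\le K\le I/3-1$, up to a factor depending on the second largest weight, which must be positive. The relative recovery error can also stay near one for a number of rounds proportional to the rank. Neither obstruction exists for matrices.
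2. For *spectral methods*, the optimal constant can be determined. For every $K$ and all weights, the best guarantee valid for all sizes is $DG/(2K+1)$. Thus Eq. (2) can be improved by the factor $(4+2/K)/\sqrt c$, and no further in this class.

### 1.1 Notation

We write $\mathcal X_{(i)}$ for the mode-$i$ unfolding and $\mathrm{fold}_i$ for its inverse. The trace, spectral, and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|$, and $\|\cdot\|_F$; for vectors, $\|\cdot\|$ is Euclidean. The tensor $\mathcal X_\Omega$ agrees with $\mathcal X$ on $\Omega$ and vanishes on the complement $\bar\Omega$. We call $\mathcal X$ *feasible* if $\mathcal X_\Omega=\mathcal T_\Omega$.

A *spectral function* maps $U\Sigma V^\top$ to $U\varphi(\Sigma)V^\top$, where $\varphi$ is a scalar function with $\varphi(0)=0$. The shrinkage operator $\mathbf D_\tau$ corresponds to $\varphi(\sigma)=\max(\sigma-\tau,0)$. The recovery error is $RSE=\|\mathcal X-\mathcal T\|_F/\|\mathcal T\|_F$.

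### 1.2 Organization

Section 2 discusses earlier work, and Section 3 defines the two classes. Sections 4 and 5 construct the hard instances. Section 6 gives a matching algorithm, Section 7 compares the bounds, and Section 8 concludes. All proofs are in the Appendix.

## 2 Related Work

Lower bounds of order $1/K$ for sums of nonsmooth convex functions were proved by Arjevani and Shamir [2] and by Woodworth and Srebro [3]. Their functions couple consecutive coordinates, with alternate couplings assigned to different summands. Section 4 borrows this idea. Nemirovsky [4] used Chebyshev polynomials to obtain optimal bounds for linear operator equations, and Section 5 uses the same extremal polynomial argument. Guzmán and Nemirovski [5] proved lower bounds over Schatten norm balls. In all these works the adversary chooses the functions or the linear operator. Our contribution is to produce the obstructions using only the tensor trace norm and a set of observed entries.

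Gandy *et al.* [6] applied Douglas–Rachford splitting in a product space to tensor completion. The algorithm in Section 6 is the corresponding Peaceman–Rachford iteration [7] with a particular average. Ergodic $O(1/K)$ rates for that iteration are due to Davis and Yin [8], and sharp bounds for specific splitting schemes appear in [9], [10]. We use the algorithm to certify that our lower bound has the right constant.

Iteratively reweighted least squares (IRLS) [11] makes stronger use of the mask than the solvers of [1]. Kümmerle *et al.* [12] analyze its convergence for matrices and give an example limiting the progress of a single step. Mu *et al.* [13] proved a lower bound on the number of Gaussian measurements needed by the tensor trace norm. Their bound concerns whether the convex program recovers the tensor. In our examples it does, and the issue is how long its solution takes to compute. We are not aware of an earlier iteration lower bound for a class of methods on Eq. (1).

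## 3 The Formulation of the Complexity Problem

We describe each class by a set that contains its possible outputs. The lower bounds hold throughout that set. Hence step sizes, thresholds, and all other scalars may depend arbitrarily on the instance.

### 3.1 Fill-In Methods

Let $S$ be a set of tensor positions. Two indices $a,a'$ of mode $i$ are *linked* if $S$ contains two positions that have $a$ and $a'$ in coordinate $i$ and agree elsewhere. The connected components of this relation are the *classes* of mode $i$. An *$S$-box* is a product of one class from each mode. Let $S^+$ be the union of the $S$-boxes that meet $S$. The map $S\mapsto S^+$ is monotone, and $S\subseteq S^+$. Define

$$S_0=\operatorname{supp}(\mathcal T_\Omega),\qquad S_{k+1}=S_k^+. \tag{3}$$

A *$K$-round fill-in method* is any procedure whose output is supported in $S_K$. In particular, it may change the values on the current support in any way. It may also perform the following operations, any number of them in parallel, in one round.

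**Lemma 1.** *Suppose $\mathcal Z$ and $\mathcal T_\Omega$ are supported in $S$. The following tensors are supported in $S^+$:*

*(a) any spectral function of $\mathcal Z_{(i)}$, folded back;*

*(b) the feasible minimizer of $\tau\|\mathcal X_{(i)}\|_*+\frac12\|\mathcal X-\mathcal Z\|_F^2$, for $\tau\ge0$;*

*(c) the feasible minimizer of $\|\mathcal X_{(i)}\|_*$ with least Frobenius norm;*

*(d) the feasible minimizer of $\sum_i\langle\mathcal X_{(i)},\psi_i(\mathcal Z_{(i)}\mathcal Z_{(i)}^\top)\mathcal X_{(i)}\rangle$, for positive functions $\psi_i$.*

Item (c) is exact matrix completion of an unfolding, and (d) is an exact IRLS step. The next result limits what any lower bound for this class can say.

**Proposition 1.** *If $n=2$, then $S_1$ supports a solution of Eq. (1). For every $n$, the set $S_K$ supports a solution once $K\ge\sum_iI_i$.*

### 3.2 Spectral Methods

For a linear space $W$ of tensors, let $\overline W$ be the smallest linear space containing $W$ that is closed under

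$$(\mathcal X,\mathcal Y,\mathcal Z)\mapsto\mathrm{fold}_i\big(\mathcal X_{(i)}\mathcal Y_{(i)}^\top\mathcal Z_{(i)}\big),\qquad i=1,\dots,n. \tag{4}$$

A spectral function of a given matrix equals an odd polynomial in that matrix. Therefore $\overline W$ is closed under spectral functions of every unfolding. It also contains the limit of any inner loop built from these operations. Define

$$W_0=\operatorname{span}\{\mathcal T_\Omega\},\qquad W_{k+1}=\{\mathcal X+\mathcal Y_\Omega:\ \mathcal X,\mathcal Y\in\overline{W_k}\}. \tag{5}$$

A *$K$-round spectral method* is any procedure whose output is a feasible tensor in $W_K$.

An iteration of SiLRTC, FaLRTC, or HaLRTC applies spectral functions to linear combinations of stored tensors, applies the mask, and forms new linear combinations. When started at $\mathcal T_\Omega$, with zero multipliers in HaLRTC, each solver thus belongs to both classes and uses one round per iteration.

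## 4 Lower Bounds for Fill-In Methods

### 4.1 Chains of Cells

Let $n\ge3$. Choose disjoint groups of indices $V_0,\dots,V_{N+1}$, the even-numbered ones in mode 1 and the odd-numbered ones in mode 2. For $0\le j\le N$, *cell $j$* is the subtensor that uses $V_j$ and $V_{j+1}$ in the first two modes and a group of its own in each other mode. All entries outside the cells are observed zeros.

Positions in different cells differ in at least two coordinates. Each unfolding of a feasible tensor is therefore block diagonal. There is one block for each group, formed by placing side by side the unfoldings of the one or two cells that use it. Consecutive cells share a block, alternately in mode 2 and in mode 1.

**Lemma 2.** *Let $F_j$ be the part of $S_0$ in cell $j$, and let $F=F_1\cup\cdots\cup F_N$. If $F^+=F$, then $S_K$ meets each cell $j>K$ only in $F_j$.*

It remains to design cells for which the solution carries the information in cell 0 along the whole chain.

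### 4.2 The Objective Error

Give each $V_j$ three indices and every other group one index. Each cell is then a $3\times3$ matrix. Put

$$Z(x,y)=\begin{pmatrix}0&x&1\\-y&0&1\\-1&-1&0\end{pmatrix}, \tag{6}$$

and let every cell of $\mathcal T$ equal $Z(\delta,\delta)$ for a small $\delta>0$. Cell 0 is fully observed. In each other cell, only the positions of $x$ and $y$ are missing.

The matrix $Z(\delta,\delta)$ has rank two. A disagreement between neighboring cells creates a third singular value in their common block, which the trace norm penalizes to first order. Disjoint copies of this chain give the following result.

**Theorem 1.** *Let $n\ge3$, $\beta:=\min(\alpha_1,\alpha_2)>0$, $K\ge1$, and $I\ge3(K+1)$. There is an instance of size $I\times\cdots\times I$ whose unique solution is $\mathcal T$, with $D:=\|\mathcal T-\mathcal T_\Omega\|_F>0$, such that every feasible $\mathcal X$ supported in $S_K$ satisfies*

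$$f(\mathcal X)-f^*\ge\frac{\beta}{11}\cdot\frac{DG}{K+1}. \tag{7}$$

After relabeling the modes, $\beta$ may be taken to be the second largest weight. By Proposition 1, the range of $K$ is optimal up to a factor depending only on $n$.

### 4.3 The Recovery Error

The missing entries in Section 4.2 are small. A second chain shows that most of the signal can remain unrecovered. Identify every group with $\mathbb Z_q$, and let $\mathcal T=1$ on all cells. Observe cell 0 fully. In every other cell, observe exactly the positions $(a_1,\dots,a_n)$ with $a_1+\cdots+a_n=0$.

**Theorem 2.** *Let $n\ge3$, $\alpha_1,\alpha_2>0$, and let $q,r\ge2$ be integers. There is an instance of size $qr\times\cdots\times qr$ whose unique solution is $\mathcal T$, a 0/1 tensor with all unfolding ranks at most $r$, such that for every $K$ and every $\mathcal X$ supported in $S_K$,*

$$RSE^2\ge\Big(1-\frac1q\Big)\Big(1-\frac{K+1}{r}\Big). \tag{8}$$

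Exact recovery thus needs at least $r-1$ rounds. Taking $q=2$ and using Proposition 1, the worst-case number of rounds needed to solve a problem of side length $I$ is $\Theta(I)$, for fixed $n\ge3$ and two positive weights. For matrices, one round suffices.

## 5 A Sharp Lower Bound for Spectral Methods

We now construct a tensor whose cells are sampled at $K+1$ different rates. The rates are mixed so evenly that no unfolding distinguishes them. A spectral method can then act on the cells only through polynomials in the sampling rate.

### 5.1 The Sampling Rates

Let $L=2K+1$, let $q\ge9L^2$ be prime, and put $\eta=L/\sqrt q\le1/3$.

**Lemma 3.** *There are integers $0<d_0<\cdots<d_K<q$ and weights $w_t>0$ with $\sum_tw_t=1$ such that the rates $p_t=d_t/q$ satisfy $1-p_t\le L^2p_t$, and*

$$\Big(\sum_{t=0}^Kw_tp_t\,\rho(p_t)^2\Big)^{1/2}\ge\frac{1-\eta}{L} \tag{9}$$

*for every polynomial $\rho$ of degree at most $K$ with $\rho(0)=1$.*

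### 5.2 The Instance

Fix positive integers $m_1,\dots,m_n$, which determine the proportions of the tensor, and let $m=\prod_im_i$. Number the triples

$$(t,\lambda,s)\in\{0,\dots,K\}\times(\mathbb F_q\setminus\{0\})\times\mathbb Z_m$$

by $j=0,\dots,C-1$, where $C=(K+1)(q-1)m$. Let $M\ge2C$. Mode $i$ is indexed by $(\mathbb Z_M\times\mathbb Z_{m_i})\times\mathbb F_q$. It thus consists of $r_i=Mm_i$ groups of $q$ indices, and $I_i=qr_i$.

Let $(\epsilon_1,\dots,\epsilon_n)=(0,1,-1,0,\dots,0)$. For each $x\in\mathbb Z_M$ and each triple $(t,\lambda,s)$ with number $j$, place a cell of *type* $(t,\lambda)$ on the groups

$$(x+\epsilon_ij,\ s\bmod m_i),\qquad i=1,\dots,n.$$

The layout has two properties.

* **(L1)** No column of an unfolding meets two cells. Indeed, cells that share $n-1$ groups share groups in two of the first three modes. This determines $j$ and $x$, because $M\ge2C$.
* **(L2)** Each group of mode $i$ is used by exactly $m/m_i$ cells of each type.

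All entries outside the cells are observed zeros. In a cell of type $(t,\lambda)$, the position $a\in\mathbb F_q^n$ is observed exactly when

$$\lambda(a_1+\cdots+a_n)\in\{1,\dots,d_t\}. \tag{10}$$

On the cells with a given $t$, let $\mathcal T$ be the positive constant for which their missing entries have total squared norm $w_t$. Then $\|\mathcal T-\mathcal T_\Omega\|_F=1$.

**Theorem 3.** *Let $n\ge3$, $K\ge1$, and let the weights $\alpha_i$ be arbitrary. In this instance $\mathcal T_{(i)}$ has rank $I_i/q$, and $\mathcal T$ is the unique solution of Eq. (1). With $D=\|\mathcal T-\mathcal T_\Omega\|_F$, every feasible $\mathcal X\in W_K$ satisfies*

$$f(\mathcal X)-f^*\ge\Big(1-\frac{3(2K+1)}{\sqrt q}\Big)\frac{DG}{2K+1}. \tag{11}$$

For cubical tensors, side length $O(K^5/\varepsilon^4)$ suffices to make the first factor at least $1-\varepsilon$.

## 6 A Reflected Low Rank Tensor Completion (ReLRTC) Algorithm

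The following algorithm needs one SVD per mode in each iteration. Modes of weight zero are omitted. Like the parameter choice behind Eq. (2), it uses the bound $D$. Its thresholds do not depend on $K$.

**Algorithm 1** ReLRTC

**Input:** feasible $\mathcal X^0$, $D>0$, and $K$.

1. Set $\omega_i=\alpha_i\sqrt{I_i}/G$ and $\mathcal Z_i=\mathcal X^0$ for all $i$.
2. For $k=1,\dots,K$:
   * $\mathcal M_i=\mathrm{fold}_i\big[\mathbf D_{D/\sqrt{I_i}}(\mathcal Z_{i(i)})\big]$ and $\mathcal V_i=2\mathcal M_i-\mathcal Z_i$ for all $i$;
   * $\mathcal X^k=\mathcal T_\Omega+\big(\sum_i\omega_i\mathcal V_i\big)_{\bar\Omega}$;
   * $\mathcal Z_i=2\mathcal X^k-\mathcal V_i$ for all $i$.

**Output:** $\widehat{\mathcal X}=\big(\mathcal X^0+2\sum_{k=1}^K\mathcal X^k\big)/(2K+1)$.

**Theorem 4.** *If a solution of Eq. (1) lies within Frobenius distance $D$ of $\mathcal X^0$, then $\widehat{\mathcal X}$ is feasible and*

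$$f(\widehat{\mathcal X})-f^*\le\frac{DG}{2K+1}. \tag{12}$$

## 7 Results

With $\mathcal X^0=\mathcal T_\Omega$, ReLRTC is a $K$-round method in both classes. Letting $q\to\infty$ in Theorem 3 gives the exact complexity of the spectral class.

**Corollary 1.** *Fix $n\ge3$, $K\ge1$, and the weights. The smallest $\kappa$ for which a $K$-round spectral method, given $D$, guarantees $f(\mathcal X)-f^*\le\kappa DG$ on all instances of all sizes is $\kappa=1/(2K+1)$.*

TABLE 1: Objective error in units of $DG$, for three modes with equal weights.

| Methods | Bound | Instances |
|---|---|---|
| FaLRTC [1] | $\le2/(K\sqrt c)$ | all |
| ReLRTC | $\le1/(2K+1)$ | all |
| Every spectral method | $\ge(1-\varepsilon)/(2K+1)$ | one of side $O(K^5/\varepsilon^4)$ |
| Every fill-in method with feasible output | $\ge1/(33(K+1))$ | one of each side $I\ge3(K+1)$ |

## 8 Conclusion

Within the two classes studied here, the convergence rate of FaLRTC is optimal. For spectral methods, its guarantee can be improved by a factor of about four. For fill-in methods, the coupling between unfoldings is an obstruction even when each matrix problem is solved exactly.

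These are worst-case results with designed masks, and they leave room for faster convergence under random sampling. They do not cover dense random initialization, unfoldings that group several modes on both sides, or general semidefinite programming solvers. The exact constant for fill-in methods remains open.

## Appendix

We use two standard facts.

* **(F1)** $\|X\|_*=\max_{\|Y\|\le1}\langle X,Y\rangle$. If $Y$ attains the maximum, then $Y^\top u=v$ and $Yv=u$ for every singular pair $(u,v)$ of $X$ with positive singular value. Hence $P=(XX^\top)^{1/2}$ satisfies $X=PY$ and $YY^\top P=P$.
* **(F2)** Keeping a family of submatrices with disjoint row sets and disjoint column sets, and setting all other entries to zero, does not increase the trace norm.

### A. Proofs of Lemma 1 and Proposition 1

In the mode-$i$ unfolding, a column that meets $S$ does so within a single class of rows. Assign the column to that class. Let $S^{(i)}$ be the union of the resulting diagonal blocks, so that $S\subseteq S^{(i)}\subseteq S^+$.

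Spectral functions act separately on these blocks, which proves (a). Restriction to $S^{(i)}$ preserves feasibility, since every observed entry outside $S$ is zero. By (F2), it does not increase $\|\mathcal X_{(i)}\|_*$. Unless it leaves $\mathcal X$ unchanged, it strictly decreases both $\|\mathcal X-\mathcal Z\|_F$ and $\|\mathcal X\|_F$. This proves (b) and (c).

In (d), each weight matrix is positive definite and block diagonal along the classes of its mode. The problem therefore separates over the $S$-boxes. On a box that misses $S$, zero is feasible and is the unique minimizer. This proves Lemma 1.

For $n=2$ we have $f(X)=\|X\|_*$, so (c) gives the first claim of Proposition 1. In general, classes can only merge as $k$ grows. Hence $S_k$ and $S_{k+1}$ have the same classes for some $k\le\sum_i(I_i-1)$. Then $S:=S_{k+1}$ satisfies $S^+=S$, and so $S^{(i)}=S$ for all $i$. Restriction to $S$ preserves feasibility and does not increase $f$. It thus maps a solution to a solution. ∎

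### B. Proof of Lemma 2

Call an index *early* if one of the cells $0,\dots,k$ uses it. Let $H_k$ be the set of positions whose indices are all early. We show by induction that

$$S_k\subseteq\widetilde S_k:=H_k\cup\bigcup_{j>k}F_j\qquad(0\le k\le N).$$

This holds for $k=0$. By monotonicity, it suffices to prove $\widetilde S_k^+\subseteq\widetilde S_{k+1}$ for $k<N$.

Let $j>k$. A position in $F_j$ differs from any position in $H_k$, or in $F_{j'}$ with $j'<j$, both in mode 3 and in the mode of $V_{j+1}$. So every link of $\widetilde S_k$ arises within $H_k$ or within one $F_j$. Links of the second kind stay inside a group. Consequently, the early indices form one class in each mode. Every other class lies inside one group and inside a class of $F$.

Now consider an $\widetilde S_k$-box. If it meets $H_k$, it equals $H_k$. If it meets $F_{k+1}$, it lies in $H_{k+1}$. If it meets $F_j$ with $j\ge k+2$, it has no early index. It then lies in cell $j$ and in an $F$-box that meets $F$. Since $F^+=F$, it lies in $F_j$.

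This completes the induction. The lemma follows because $H_K$ misses every cell $j>K$. ∎

### C. Proof of Theorem 1

Let $N=K+1$, $\delta=\beta/(4N)$, and $\sigma=\sqrt{2+\delta^2}\le3/2$. We first consider one chain. A feasible tensor has cells $Z_j=Z(x_j,y_j)$. Put $h_j=(x_j-\delta,\,y_j-\delta)$, so that $h_0=0$.

The skew-symmetric matrix $Z^*=Z(\delta,\delta)$ has singular values $\sigma,\sigma,0$ and unit null vector $\nu=(1,-1,\delta)^\top/\sigma$. Direct computation gives

$$\nu^\top Z_j=\frac{(y_j-\delta,\ x_j-\delta,\ 0)}{\sigma},\qquad|\langle Z^*,Z_j-Z^*\rangle|\le\sqrt2\,\delta\|h_j\|. \tag{13}$$

**Blocks with two cells.** For a unit row vector $e\in\mathbb R^3$, let

$$Y=\frac{[Z^*,\ Z^*]}{\sqrt2\,\sigma}+\frac{\nu\,[e,\ -e]}{\sqrt2}.$$

Each summand has spectral norm one. Their column spaces are orthogonal, and so are their row spaces. Thus $\|Y\|=1$. Applying (F1) and Eq. (13), and maximizing over $e$, we obtain

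$$\|[Z_{j-1},Z_j]\|_*-\|[Z^*,Z^*]\|_*\ge\frac{\|h_j-h_{j-1}\|}{\sqrt2\,\sigma}-\frac\delta\sigma\big(\|h_{j-1}\|+\|h_j\|\big). \tag{14}$$

The same bound holds for blocks in mode 2, because $Z(x,y)^\top=-Z(y,x)$.

**Blocks with one cell.** In modes 1 and 2, such a block contributes $\|Z_j\|_*$. In the other modes it contributes $\|Z_j\|_F$. Test against $Z^*/\sigma$ and $Z^*/(\sqrt2\sigma)$, respectively. By Eq. (13), each contribution is at least its value at $Z^*$ minus $\sqrt2\delta\|h_j\|/\sigma$.

**Summation.** Let $\Delta=\sum_{j=1}^N\|h_j-h_{j-1}\|$. Then $\|h_j\|\le\Delta$ for all $j$. Each cell occurs in one block per mode, and each consecutive pair shares a block of weight at least $\beta$. Since $\sum_i\alpha_i=1$,

$$f(\mathcal X)-f(\mathcal T)\ge\frac{\beta\Delta}{\sqrt2\,\sigma}-\frac{\sqrt2\,\delta N\Delta}{\sigma}=\frac{\beta\Delta}{2\sqrt2\,\sigma}. \tag{15}$$

Hence $\mathcal T$ is the unique solution.

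For $j\ge1$, we have $F_j=(\{1,2\}\times\{3\})\cup(\{3\}\times\{1,2\})$. The classes of $F$ in each of $V_1,\dots,V_{N+1}$ are $\{1,2\}$ and $\{3\}$, so $F^+=F$. By Lemma 2, a feasible tensor supported in $S_K$ has $x_N=y_N=0$. Then $\Delta\ge\sqrt2\delta$, and Eq. (15) gives an error of at least $\beta\delta/3$.

**Disjoint copies.** As $N\ge2$, a chain uses at most $3N$ indices in each mode. Place $R=\lfloor I/(3N)\rfloor\ge I/(6N)$ chains on disjoint indices, and let all remaining entries be observed zeros. The objective is additive over the chains, and their supports evolve separately under Eq. (3). We have $D=\delta\sqrt{2NR}$ and $G=\sqrt I$. Therefore

$$f(\mathcal X)-f^*\ge\frac{R\beta\delta}{3}=\frac{\beta D\sqrt R}{3\sqrt{2N}}\ge\frac{\beta D\sqrt I}{3\sqrt{12}\,N}\ge\frac{\beta DG}{11N}.\qquad∎$$

### D. Proof of Theorem 2

Take the chain of Section 4.3 with $N=r-1$. Each mode has at most $r$ groups, and we pad it with observed zeros to length $qr$. Every block of $\mathcal T_{(i)}$ is an all-ones matrix, so the rank is at most $r$.

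Let $\mathcal E$ be the indicator of $a_1+\cdots+a_n=0$ on $\mathbb Z_q^n$. The $q$ rows of $\mathcal E_{(i)}$ have disjoint supports of size $q^{n-2}$. For a block with $b\in\{1,2\}$ cells, let $Y$ consist of $b$ copies of $\mathcal E_{(i)}$ side by side, divided by $\sqrt{bq^{n-2}}$. Then $Y$ has orthonormal rows and is supported on observed positions. Any feasible block $X$ satisfies

$$\|X\|_*\ge\langle X,Y\rangle=\sqrt{bq^n},$$

and the right side is the trace norm of the all-ones block. Thus $\mathcal T$ is a solution.

Since $\alpha_1,\alpha_2>0$, any solution attains equality in all blocks of the first two modes. By (F1), each such block has the form $PY$. If it contains two cells, they are therefore equal. All cells then equal the fully observed cell 0, which proves uniqueness.

No two positions of $F$ differ in exactly one coordinate, so $F^+=F$. By Lemma 2, a tensor supported in $S_K$ vanishes on the $q^n-q^{n-1}$ missing positions of each cell $j>K$. For $K<r$ there are $r-1-K$ such cells, and $\|\mathcal T\|_F^2=rq^n$. This gives Eq. (8), which is trivial for $K\ge r$. ∎

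### E. Proof of Lemma 3

For $0\le a\le b\le\pi/2$,

$$\sin^2b-\sin^2a=\sin(b-a)\sin(b+a)\ge\sin^2(b-a).$$

So consecutive angles $\arcsin\sqrt{d/q}$, $0\le d\le q$, differ by at most $\arcsin q^{-1/2}\le\pi/(2\sqrt q)$. We can therefore choose $d_t\in\{1,\dots,q-1\}$ such that $\theta_t=\arcsin\sqrt{p_t}$ satisfies

$$\Big|\theta_t-\frac{(2t+1)\pi}{2L}\Big|\le\frac{\pi\eta}{2L},\qquad t=0,\dots,K.$$

Since $\eta\le1/3$, the $\theta_t$ are strictly increasing, and $\cot\theta_t\le1/\theta_0\le3L/\pi<L$. This gives $1-p_t\le L^2p_t$. Moreover,

$$(-1)^t\sin(L\theta_t)\ge\cos(\pi\eta/2)\ge1-\eta.$$

Lagrange interpolation gives $\rho(0)=\sum_t\ell_t\rho(p_t)$ whenever $\deg\rho\le K$. Here $\ell_t=\prod_{t'\ne t}p_{t'}/(p_{t'}-p_t)$ has sign $(-1)^t$. Put $\Lambda=\sum_t|\ell_t|/\sqrt{p_t}$.

The function $\sin(L\theta)/\sin\theta$ is a polynomial of degree $K$ in $\sin^2\theta$, with value $L$ at zero. Interpolating it yields $L\ge(1-\eta)\Lambda$. Now set $w_t=|\ell_t|/(\Lambda\sqrt{p_t})$. If $\rho(0)=1$, the Cauchy–Schwarz inequality gives

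$$1\le\Lambda\sum_tw_t\sqrt{p_t}\,|\rho(p_t)|\le\Lambda\Big(\sum_tw_tp_t\rho(p_t)^2\Big)^{1/2}.$$

This proves Eq. (9). ∎

### F. Proof of Theorem 3

For a function $u$ of the rate $p$, define two tensors that vanish outside the cells. On a cell with rate $p_t$, they are

$$\mathcal A(u)=u(p_t)\,\mathcal T,\qquad\mathcal B(u)=u(p_t)\,(\mathcal T_\Omega-p_t\mathcal T).$$

By the normalization of $\mathcal T$,

$$\|\mathcal A(u)\|_F^2=\sum_t\frac{w_t\,u(p_t)^2}{1-p_t},\qquad\|\mathcal B(u)\|_F^2=\sum_tw_tp_t\,u(p_t)^2. \tag{16}$$

**Step 1: Gram matrices.** Let $\Pi_i$ be the orthogonal projection, of rank $r_i$, that averages within each group of mode $i$. Let $\Pi_i^\perp$ be the complementary projection. Every fiber of a cell with rate $p_t$ contains exactly $d_t$ observed positions. Hence $\Pi_i\mathcal A(u)_{(i)}=\mathcal A(u)_{(i)}$ and $\Pi_i\mathcal B(u)_{(i)}=0$. We claim that

$$\begin{aligned}
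\mathcal A(u)_{(i)}\mathcal A(v)_{(i)}^\top&=\frac{\langle\mathcal A(u),\mathcal A(v)\rangle}{r_i}\,\Pi_i,\\
\mathcal B(u)_{(i)}\mathcal B(v)_{(i)}^\top&=\frac{\langle\mathcal B(u),\mathcal B(v)\rangle}{(q-1)r_i}\,\Pi_i^\perp,\\
\mathcal A(u)_{(i)}\mathcal B(v)_{(i)}^\top&=0.
\end{aligned} \tag{17}$$

By (L1), each product is block diagonal, with one $q\times q$ block per group. By (L2), these blocks are equal. In the first product they are constant matrices. The third product vanishes because, within a cell, $\mathcal A(u)$ is constant and each row of $\mathcal B(v)_{(i)}$ sums to zero.

For the second product, let $b_t=\mathbf 1_{\{1,\dots,d_t\}}-p_t$ on $\mathbb F_q$. The $(a,a')$ entry of a block is a linear combination, with coefficients independent of $a$ and $a'$, of the sums

$$\sum_{\lambda\ne0}\ \sum_{z\in\mathbb F_q}b_t(\lambda(a+z))\,b_t(\lambda(a'+z)).$$

For $a=a'$, this does not depend on $a$. For $a\ne a'$, the two arguments run once through all ordered pairs of distinct elements of $\mathbb F_q$. The block thus has a constant diagonal and a constant off-diagonal part. It also annihilates the all-ones vector, so the product is a multiple of $\Pi_i^\perp$. Taking traces determines the constants in Eq. (17).

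It follows that $\mathcal T_{(i)}=\mathcal A(1)_{(i)}$ has rank $r_i$, and that

$$f(\mathcal A(u)+\mathcal B(v))=\frac G{\sqrt q}\Big(\|\mathcal A(u)\|_F+\sqrt{q-1}\,\|\mathcal B(v)\|_F\Big). \tag{18}$$

**Step 2: Uniqueness.** For any function $h$, the tensor $\mathcal A(ph)+\mathcal B(h)$ equals $h(p_t)\mathcal T_\Omega$ on the cells with rate $p_t$. In particular,

$$Y=\frac{\sqrt{r_i}}{\|\mathcal T\|_F}\big(\mathcal A(1)+\mathcal B(1/p)\big)_{(i)}$$

is supported on observed positions. Lemma 3 and Eq. (16) give $\|\mathcal B(1/p)\|_F\le L\|\mathcal T\|_F$. By Eq. (17), $YY^\top=\Pi_i+\zeta\Pi_i^\perp$ with $0\le\zeta\le L^2/(q-1)<1$. Thus every feasible $\mathcal X$ satisfies

$$\|\mathcal X_{(i)}\|_*\ge\langle Y,\mathcal X_{(i)}\rangle=\langle Y,\mathcal T_{(i)}\rangle=\sqrt{r_i}\,\|\mathcal T\|_F=\|\mathcal T_{(i)}\|_*.$$

Hence $\mathcal T$ is a solution.

Any solution $\mathcal X$ attains equality in a mode with $\alpha_i>0$. By (F1), $\mathcal X_{(i)}=PY$ with $P$ symmetric and $YY^\top P=P$. Since $\zeta<1$, we get $P=\Pi_iP=P\Pi_i$. So $\mathcal X_{(i)}$ is a scalar multiple of $P\mathcal T_{(i)}$ and is fixed by $\Pi_i$. By (L1), the columns of $\mathcal T_{(i)}$ through a given cell are identical, and the same then holds for $\mathcal X_{(i)}$. Therefore $\mathcal X$ is constant on each cell. Each cell contains an observed entry, and all entries outside the cells are observed, so $\mathcal X=\mathcal T$.

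**Step 3: Reachable tensors.** Let

$$U_k=\{\mathcal A(pu)+\mathcal B(v):\ u,v\text{ polynomials of degree at most }k\}.$$

By Eq. (17), for $\mathcal X,\mathcal Y\in U_k$ the matrix $\mathcal X_{(i)}\mathcal Y_{(i)}^\top$ is a linear combination of $\Pi_i$ and $\Pi_i^\perp$. Multiplication by it rescales the $\mathcal A$ and $\mathcal B$ parts separately. Hence $\overline{U_k}=U_k$.

We have $\mathcal T_\Omega=\mathcal A(p)+\mathcal B(1)\in U_0$. Moreover,

$$\big(\mathcal A(pu)+\mathcal B(v)\big)_\Omega=\mathcal A(ph)+\mathcal B(h),\qquad h=pu+(1-p)v,$$

so the mask maps $U_k$ into $U_{k+1}$. By induction, $\overline{W_k}\subseteq U_k$.

By Eq. (5), any $\mathcal X\in W_K$ agrees on $\bar\Omega$ with some $\mathcal A(pu)+\mathcal B(v)\in U_{K-1}$. On the missing positions with rate $p$, this tensor equals $p(u-v)\mathcal T$. Put $\rho=1-p(u-v)$. Then $\deg\rho\le K$ and $\rho(0)=1$. If $\mathcal X$ is feasible, then $\mathcal T-\mathcal X=\rho(p_t)(\mathcal T-\mathcal T_\Omega)$ on the cells with rate $p_t$. Equivalently,

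$$\mathcal X=\mathcal A\big(1-(1-p)\rho\big)+\mathcal B(\rho).$$

**Step 4: The error.** Lemma 3 and Eq. (16) give

$$\|\mathcal A((1-p)\rho)\|_F\le L\|\mathcal B(\rho)\|_F,\qquad\|\mathcal B(\rho)\|_F\ge\frac{1-\eta}L.$$

By Eq. (18), the triangle inequality, and $\sqrt{q-1}\ge\sqrt q-L$,

$$f(\mathcal X)-f(\mathcal T)\ge G\,\frac{\sqrt{q-1}-L}{\sqrt q}\,\|\mathcal B(\rho)\|_F\ge\frac{(1-2\eta)(1-\eta)G}{L}\ge\frac{(1-3\eta)G}{L}.$$

Since $D=1$, this is Eq. (11). ∎

### G. Proof of Theorem 4

Equip tuples $x=(\mathcal X_i)_i$ with the Hilbert norm $|x|^2=\sum_i\omega_i\|\mathcal X_i\|_F^2$, and let $g(x)=\sum_i\alpha_i\|\mathcal X_{i(i)}\|_*$. Since $\sum_i\omega_i=1$,

$$g(x)\le G\sum_i\omega_i\|\mathcal X_i\|_F\le G|x|.$$

As $g$ is a norm, it is $G$-Lipschitz. Let $Q$ be the affine space of tuples whose components all equal one feasible tensor. On $Q$, the function $g$ agrees with $f$, and distances are Frobenius distances. Let $x^*\in Q$ represent the given solution.

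Write $u_k,v_k,x_k,z_k$ for the tuples formed by $\mathcal M_i,\mathcal V_i,\mathcal X^k,\mathcal Z_i$ in iteration $k$, with $z_0=x_0$. Put $\gamma=D/G$. Because $\gamma\alpha_i/\omega_i=D/\sqrt{I_i}$, the tuple $u_k$ is the proximal point of $\gamma g$ at $z_{k-1}$. So there is $y_k\in\partial g(u_k)$ with

$$z_{k-1}=u_k+\gamma y_k,\qquad v_k=u_k-\gamma y_k.$$

Also, $x_k$ is the projection of $v_k$ onto $Q$, and $z_k$ is its reflection in $Q$. Thus $|z_k-x^*|=|v_k-x^*|$, and

$$|z_{k-1}-x^*|^2-|z_k-x^*|^2=4\gamma\langle y_k,u_k-x^*\rangle\ge4\gamma\,(g(u_k)-f^*).$$

With $d=|z_K-x^*|$, summation and the Lipschitz bound give

$$2\sum_{k=1}^K(g(u_k)-f^*)\le\frac{G(D^2-d^2)}{2D},\qquad g(z_K)-f^*\le Gd.$$

The identities $2x_k=v_k+z_k$ and $2u_k=z_{k-1}+v_k$ imply

$$x_0+2\sum_{k=1}^Kx_k=z_K+2\sum_{k=1}^Ku_k.$$

The output is an average of feasible tensors, so it is feasible. By convexity of $g$,

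$$(2K+1)\big(f(\widehat{\mathcal X})-f^*\big)\le\frac{G(D^2-d^2)}{2D}+Gd=DG-\frac{G(D-d)^2}{2D}\le DG.\qquad∎$$
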